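\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\var}{var}

\begin{document}
\title[Arrivals and departures in a PS queue]{On the arrivals and departures seen by a customer in a Processor Sharing Queue with general input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $M/M/1$ processor sharing queue, the numbers $\alpha$ and $\delta$ of arrivals and departures during the sojourn of a customer are known to have the same distribution. In this paper, we determine what remains of this property without Poisson arrivals. For exponential service times and any input, finite or stationary with finite busy periods, we prove that $\alpha$ and $\delta$ have the same mean and variance, provided that the queue length found on arrival has a finite second moment. No other linear relation between the two distributions holds for all finite inputs. For the stable $GI/M/1$ queue, we compute the first non-vanishing difference between the moments of $\alpha$ and $\delta$. We deduce that, in this queue, the two distributions coincide if and only if the input is a Poisson process of single customers or of geometric batches. We finally show that, among i.i.d.\ service times, only exponential and constant ones make the two variances equal for every finite input.
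\end{abstract}

\maketitle

\section{Introduction}

Under the processor sharing (PS) discipline, the capacity of a server is divided equally among the customers present. Customers can thus overtake one another, which makes their sojourn difficult to analyze. The sojourn time was studied by Coffman, Muntz and Trotter~\cite{CMT} for the $M/M/1$-PS queue and by Ramaswami~\cite{Ram} for the $GI/M/1$-PS queue. Its relation to service in random order is explained in~\cite{BBMN}. More recently, cloud computing has motivated the study of the $M^{[X]}/M/1$-PS queue with geometric batches~\cite{GSNQ}.

Guillemin and Quintuna~\cite{GQ} measured the sojourn of a tagged customer by the number $\alpha$ of arrivals and the number $\delta$ of departures that this customer sees. For the stationary $M/M/1$-PS queue, they computed both distributions by means of Pollaczek polynomials and found that $\alpha\eqd\delta$. For other inputs, the only general relation that we know of is the equality of the means. It follows from the ordinal version of Little's law due to Halfin and Whitt~\cite{HW}, which states that $\E(\alpha)$ is the mean queue length found on arrival. The distributional form of Little's law~\cite{BN} does not apply, since it excludes overtaking.

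In this paper, we ask how much of the identity $\alpha\eqd\delta$ is due to Poisson arrivals, and whether it characterizes them. With exponential service times, we show that the relations
$$
\var(\alpha)=\var(\delta)\quad\text{and}\quad \E(\delta^3)-\E(\alpha^3)=\E\left((\alpha-\delta)^3\right)
$$
hold conditionally on the queue length path of a busy period. They are therefore valid for any input with finite busy periods, as soon as the moments are finite. We determine all the linear identities of this kind which involve $\alpha$, $\delta$ and the queue lengths on arrival and on departure. We also obtain bounds on $\alpha$ and $\delta$ in the convex order.

We then consider the stable $GI/M/1$-PS queue. Let $R$ be the time elapsed since the last arrival, observed at a departure. We prove that the first $k$ moments of $\alpha$ and $\delta$ agree exactly when the first $k-1$ moments of $R$ are those of an exponential variable. It follows that, among renewal inputs without simultaneous arrivals, $\alpha\eqd\delta$ holds for the Poisson process only. When zero interarrival times are allowed, the only additional case is the geometric batch model mentioned above. We finally prove that the equality of the variances for all finite inputs characterizes exponential and constant service times.

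The paper is organized as follows. Section~\ref{model} describes the model in terms of random matchings. The identities valid for all inputs are established in Section~\ref{laws}. Renewal arrivals are treated in Section~\ref{renewal} and general service times in Section~\ref{service}. Section~\ref{conclusion} contains concluding remarks.

\section{Model description}\label{model}

We consider a PS queue with unit capacity. Service times are i.i.d.\ and independent of the arrivals. Except in Section~\ref{service}, they are exponential with unit mean. The customers of a batch are regarded as arriving one after the other, with zero interarrival times. We use two settings.
\begin{itemize}
\item A \emph{finite input} is a finite deterministic list of arrival times. The queue is initially empty and the tagged customer is chosen uniformly.
\item In the \emph{stationary regime}, the sequence of customers is stationary, the tagged customer is customer $0$, and each busy period is assumed to contain finitely many customers.
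\end{itemize}
The tagged customer finds $N$ customers on arrival and leaves $\nu$ customers behind. In between, $\alpha$ other customers arrive and $\delta$ other customers depart, so that
\begin{equation}\label{balance}
N+\alpha=\nu+\delta.
\end{equation}

We write $\U$ for an arrival and $\D$ for a departure. A \emph{path} with $L$ customers is a word $\omega$ with $L$ letters of each kind, in which no prefix has more letters $\D$ than $\U$. A \emph{matching} pairs each $\U$ with a later $\D$, bijectively.

The queue length is determined by the arrivals and by an independent unit rate Poisson process of potential departures. By the memoryless property, each departing customer is chosen uniformly among those present, independently of these two processes (see~\cite{BBMN}). Let $\nu_1,\ldots,\nu_L$ be the queue lengths just after the successive departures in $\omega$. Given $\omega$, every matching has the same probability $\prod_s(\nu_s+1)^{-1}$. Such uniform matchings also appear in combinatorics as rook placements on a Ferrers board~\cite{Jir}.

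Let $\P_\omega$ be the law obtained by choosing uniformly and independently a matching of $\omega$ and a tagged customer. In both settings, the law of $(N,\alpha,\nu,\delta)$ is a mixture of the laws $\P_\omega$. This is clear for a finite input. In the stationary regime, it holds because the probability that customer $0$ is the $i$-th customer of a busy period with a given path and matching does not depend on $i$.

A path crosses each level as many times upwards as downwards, and hence $N\eqd\nu$. Moreover, let $\widetilde\omega$ be obtained by reading $\omega$ backwards and exchanging $\U$ and $\D$. This operation is a bijection on matchings, so that
\begin{equation}\label{reversal}
(N,\alpha,\nu,\delta)\text{ under }\P_\omega\ \text{ has the law of }\ (\nu,\delta,N,\alpha)\text{ under }\P_{\widetilde\omega}.
\end{equation}
Any statement valid for all paths thus has a \emph{mirror} statement, in which $(N,\alpha)$ and $(\nu,\delta)$ are exchanged. This does not require the queue to be reversible.

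A real function $\varphi$ of $(N,\alpha,\nu,\delta)$, defined on the points of $\N^4$ satisfying~\eqref{balance}, is called a \emph{conservation law} if $\E_\omega(\varphi)=0$ for every path $\omega$.

\begin{lemma}\label{finite}
A function $\varphi$ is a conservation law if and only if $\E(\varphi)=0$ for every finite input.
\end{lemma}

\begin{proof}
Consider $L$ customers with interarrival times $t_1,\ldots,t_{L-1}$. The path is a function $\omega(k)$ of the numbers $k_1,\ldots,k_{L-1}$ of potential departures between arrivals, and every path with $L$ customers is of this form. We have
$$
e^{t_1+\cdots+t_{L-1}}\,\E(\varphi)=\sum_{k\in\N^{L-1}}\E_{\omega(k)}(\varphi)\prod_i\frac{t_i^{k_i}}{k_i!}.
$$
This power series vanishes identically if and only if all its coefficients do.
\end{proof}

\section{Conservation laws}\label{laws}

In the next two subsections, $\P$ is any mixture of the laws $\P_\omega$. The results hence cover every system in which the matching is uniform given the path, such as the $G/M/\infty$ queue with finite busy periods.

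\subsection{Basic identities and bounds}

Fix a path and a tagged arrival preceded by $s$ departures, and set $\theta(n)=n/(n+1)$. Conditionally on these data, we have for $0\le j<L-s$
\begin{equation}\label{product}
\P(\delta\ge j)=\prod_{i=1}^{j}\theta(\nu_{s+i}),\qquad \P(\delta=j)=\frac{\P(\delta\ge j)}{\nu_{s+j+1}+1}.
\end{equation}

\begin{lemma}\label{basic}
For every function $f\ge0$ on $\N^2$,
\begin{align}
\E\big(\nu f(N,\delta)\big)&=\E\Big(\sum_{0\le j<\delta}f(N,j)\Big),\label{law1}\\
\E\big(N f(\nu,\alpha)\big)&=\E\Big(\sum_{0\le j<\alpha}f(\nu,j)\Big).\label{law2}
\end{align}
\end{lemma}

\begin{proof}
The path and the tagged arrival determine $N$, and $\nu=\nu_{s+j+1}$ on the event $\{\delta=j\}$. Conditionally on them, Equation~\eqref{product} gives $\E(\nu\ind{\delta=j})=\P(\delta>j)$. We obtain~\eqref{law1} by multiplying by $f(N,j)$, summing over $j$ and deconditioning. Equation~\eqref{law2} is the mirror statement.
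\end{proof}

Let us note another consequence of~\eqref{product}. Since $\nu_{i+1}+1\ge\nu_i$, the conditional probabilities $\P(\delta=j)$ are non-increasing in $j$. Hence $\delta$ is stochastically smaller than the number of departures preceding a customer picked uniformly in the residual busy period. The approximation proposed in~\cite{GQ} is thus an upper bound in the stochastic order, whatever the input.

The following bounds involve only the distribution of $N$. The lower one is an ordinal form of the extremal property of first-come first-served, which goes back to Kingman~\cite{Kin}. The upper one corresponds to freezing the queue length during the sojourn, as in the moment bounds of~\cite{CBB} for the $M/G/1$-PS queue.

\begin{proposition}\label{convex}
Given $N$, let $\Gamma$ be geometric on $\N$ with mean $N$. For every integer $j\ge0$,
\begin{equation}\label{cx}
\E\big((N-j)^+\big)\le\E\big((\delta-j)^+\big)\le\E\big((\Gamma-j)^+\big),
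\end{equation}
with equalities for $j=0$, and the same holds for $\alpha$. In particular, for each integer $k\ge 1$, the $k$-th moments of $N$, $\alpha$ and $\delta$ are all finite or all infinite.
\end{proposition}

\begin{proof}
It is enough to prove~\eqref{cx} under $\P_\omega$. For a given customer, $(\delta-j)^+$ is the number of indices $s$ such that this customer is present just after both departures $s$ and $s+j$. Hence
$$
L\,\E_\omega\big((\delta-j)^+\big)=\sum_{s=1}^L\nu_s\prod_{i=1}^j\theta(\nu_{s+i}).
$$
Indices may be read modulo $L$, because $\nu_L=0$. For $j=0$, the sum equals $L\,\E_\omega(N)$.

Let $j\ge1$. At least $(\nu_s-j)^+$ of the $\nu_s$ customers survive $j$ more departures, which gives the lower bound. By the arithmetic-geometric mean inequality and then the rearrangement inequality, the sum is at most
$$
\frac1j\sum_{i=1}^j\sum_{s=1}^L\nu_s\,\theta(\nu_{s+i})^j\le\sum_{s=1}^L\nu_s\,\theta(\nu_s)^j .
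$$
This is the upper bound, since $\E((\Gamma-j)^+\mid N)=N\theta(N)^j$ and $N\eqd\nu$. The result for $\alpha$ is the mirror statement. Finally, $x^k$ is on $\N$ a combination of the functions $(x-j)^+$ with non-negative coefficients, and $\E\binom{\Gamma}{k}=\E(N^k)$.
\end{proof}

\subsection{The first three moments}

\begin{proposition}\label{moments}
We have $\E(\alpha)=\E(\delta)=\E(N)$. If $\E(N^2)<\infty$, then
\begin{equation}\label{second}
\E\big(\alpha(\alpha-1)\big)=\E\big(\delta(\delta-1)\big)=4\E(N\nu)-2\E(N^2),
\end{equation}
so that $\var(\alpha)=\var(\delta)$. If $\E(N^3)<\infty$, then
\begin{equation}\label{third}
\E(\delta^3)-\E(\alpha^3)=\E\big((\alpha-\delta)^3\big).
\end{equation}
\end{proposition}

\begin{proof}
Proposition~\ref{convex} gives the means and shows that the expectations below are finite. Equation~\eqref{law2} with $f(n,j)=n^k$ reads $\E(\nu^kN)=\E(\nu^k\alpha)$. Together with~\eqref{balance}, this yields
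\begin{equation}\label{mixed}
\E(\nu^k\delta)=2\E(\nu^kN)-\E(\nu^{k+1}),\qquad k=1,2.
\end{equation}
Equation~\eqref{law1} with $f(n,j)=j$ and $f(n,j)=j^2$ gives
$$
2\E(\nu\delta)=\E\big(\delta(\delta-1)\big),\qquad 3\E(\nu\delta^2)=\E\big(\delta^3-\tfrac32\delta^2+\tfrac12\delta\big).
$$
Hence $\E(\delta(\delta-1))=4\E(N\nu)-2\E(\nu^2)$. Since $N\eqd\nu$, this identity and its mirror prove~\eqref{second}. By expanding the cube, we similarly obtain
$$
\E\big((\nu+\delta)^3\big)=2\E(\delta^3)+6\E(\nu^2N)-2\E(\nu^3)-\tfrac32\E(\delta^2)+\tfrac12\E(\delta).
$$
The left-hand side and the last three terms have the same values in the mirror identity. It follows that
$$
\E(\delta^3)-\E(\alpha^3)=3\E(N^2\nu-N\nu^2)=\E\big((\nu-N)^3\big),
$$
and $\nu-N=\alpha-\delta$ by~\eqref{balance}.
\end{proof}

\subsection{Completeness}

We now show that these results cannot be extended. We first consider the marginal distributions.

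\begin{proposition}\label{quadratic}
Let $f$ and $g$ be real functions on $\N$. We have $\E(f(\delta))=\E(g(\alpha))$ for every finite input if and only if $f=g$ is a polynomial of degree at most $2$.
\end{proposition}

\begin{proof}
The condition is sufficient by Proposition~\ref{moments}. Conversely, by Lemma~\ref{finite}, the equality holds for every path. For $\U^n\D^n$, both $\alpha$ and $\delta$ are uniform on $\{0,\ldots,n-1\}$. As $n$ is arbitrary, $f=g$.

Now take $\omega=\U^n\D^{n-1}\U\D^2$ with $n\ge3$. The first $n-1$ customers to leave have $\delta=0,\ldots,n-2$. The values of $\delta$ for the survivor and the newcomer are $(n-1,1)$ or $(n,0)$, with equal probabilities. The first $n$ customers have $\alpha=n-1,\ldots,0$, except that the survivor, who is uniform among them, sees one more arrival. The newcomer has $\alpha=0$. Hence
$$
(n+1)\,\E_\omega\big(f(\delta)-f(\alpha)\big)=\frac{f(n)-f(n-1)+f(1)-f(0)}{2}-\frac{f(n)-f(0)}{n}.
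$$
The coefficient of $f(n)$ is not zero, so that $f$ is determined by $f(0)$, $f(1)$ and $f(2)$. The polynomials of degree at most $2$ are therefore the only solutions.
\end{proof}

For the joint distribution, Lemma~\ref{basic} generates all the identities.

\begin{proposition}\label{complete}
A function $\varphi$ is a conservation law if and only if there exist real functions $f$ and $g$ on $\N^2$ such that
\begin{equation}\label{general}
\varphi=\nu f(N,\delta)-\sum_{0\le j<\delta}f(N,j)+Ng(\nu,\alpha)-\sum_{0\le j<\alpha}g(\nu,j).
\end{equation}
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{basic}, since $\P_\omega$ has finite support.

For the converse, call $N+\alpha=\nu+\delta$ the \emph{size} of a point. The points of size $M$ are indexed by $(N,\nu)\in\{0,\ldots,M\}^2$, so that a function on them is a matrix. Let
$$
\varphi_{n,j}=\ind{N=n}\big(\nu\ind{\delta=j}-\ind{\delta>j}\big).
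$$
Let $\mathcal F_M$ be the finite family formed by the $\varphi_{n,j}$ with $\max(n,j+1)=M$ and by their mirrors. These are conservation laws which vanish at sizes less than $M$.

We claim that any conservation law $\varphi$ vanishing at sizes less than $M$ coincides at size $M$ with a linear combination of $\mathcal F_M$. Subtracting these combinations for $M=0,1,\ldots$ then expresses an arbitrary conservation law as a series with finitely many non-zero terms at each point. This series is of the form~\eqref{general}.

To prove the claim, consider the paths
$$
\U^{M+1}\D^{M+1}\quad\text{and}\quad \U^r\,\D\,\U^{M-r}\,\D^{M-s}\,\U\,\D^s,\quad 2\le r,s\le M.
$$
Each is a single busy period with $M+1$ customers. The size is at most $M$, with equality exactly when the tagged customer arrives before the first departure and leaves after the last arrival. The customers present before the first departure are exchangeable, and those present after the last arrival leave in uniform order. The restriction of $\P_\omega$ to size $M$ is thus a positive multiple of the matrix $I_{r,s}=\ind{N<r,\,\nu<s}$, where $r=s=M+1$ for the first path. At size $M$, the function $\varphi$ is therefore orthogonal to the space $\mathcal V$ spanned by these matrices. This settles the case $M=0$.

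For $M\ge1$, it remains to show that any matrix $\mu$ orthogonal to the restrictions of $\mathcal F_M$ belongs to $\mathcal V$. Orthogonality to $\varphi_{M,M-m}$ reads $m\,\mu(M,m)=\sum_{i<m}\mu(M,i)$ for $1\le m\le M$, so that the last row of $\mu$ is constant. Orthogonality to $\varphi_{n,M-1}$ reads $\mu(n,1)=\mu(n,0)$ for $0\le n\le M$, so that the first two columns are equal. By the mirror relations, the last column is constant and the first two rows are equal. After subtracting a multiple of $I_{M+1,M+1}$, we may assume that the last row and column vanish. Then
$$
\mu=\sum_{r,s=1}^M\big(\mu(r-1,s-1)-\mu(r,s-1)-\mu(r-1,s)+\mu(r,s)\big)I_{r,s}.
$$
The coefficients with $r=1$ or $s=1$ vanish, and hence $\mu\in\mathcal V$.
\end{proof}

\section{Computation of moments for renewal arrivals}\label{renewal}

\subsection{Generating function}

We now consider the stationary $GI/M/1$-PS queue. The interarrival time $T\ge0$ satisfies $1<\E(T)<\infty$ and may have an atom at $0$. The number $K$ of potential departures between two arrivals has generating function $a(x)=\E(e^{-(1-x)T})$. It is classical that $\P(N=n)=(1-\sigma)\sigma^n$, where $\sigma$ is the unique fixed point of $a$ in $(0,1)$. We set
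$$
p=a'(\sigma)\in(0,1),\qquad c=1-p.
$$

Let $R$ be a random variable with density $e^{-(1-\sigma)t}\,\P(T>t)$ on $[0,\infty)$. For $x<1$, we have
\begin{equation}\label{defR}
\E\big(e^{(x-\sigma)R}\big)=\frac{1-a(x)}{1-x},
\end{equation}
which shows that the total mass is indeed $1$ and that $\E(R)=c/(1-\sigma)$. The workload just after an arrival is exponential with parameter $1-\sigma$, so that $R$ is the age of the arrival process at a typical departure.

Define $\Phi_n=\E(u^\alpha v^\delta\mid N=n)$ and $\Phi(x;u,v)=\sum_{n\ge0}\Phi_nx^n$. Then
\begin{equation}\label{stationary}
\E(u^\alpha v^\delta)=(1-\sigma)\,\Phi(\sigma;u,v).
\end{equation}
As for the sojourn time in~\cite{Ram}, this function satisfies a first order differential equation. Primes denote derivatives with respect to $x$.

\begin{lemma}\label{ode}
The function $\Phi$ is analytic in a neighborhood of $(\sigma;1,1)$, where
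\begin{equation}\label{eqode}
\big(x-u\,a(vx)\big)\Phi'+\Phi=\frac{1-a(vx)}{(1-x)(1-vx)}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\xi\in(\sigma,1)$, so that $a(\xi)<\xi$. If $\alpha\ge j$, the queue has not emptied before the $j$-th subsequent arrival. With independent copies $K_i$ of $K$, we obtain
$$
\P(\alpha\ge j\mid N=n)\le\P(K_1+\cdots+K_j\le n+j)\le\xi^{-n}\big(a(\xi)/\xi\big)^j.
$$
Choose $b>1$ with $b^2a(\xi)<\xi$ and $b\sigma<\xi$. Since $\delta\le N+\alpha$, we have $\Phi_n=O((b/\xi)^n)$ uniformly for $|u|,|v|\le b$. Hence $\Phi$ is analytic for $|u|,|v|<b$ and $|x|<\xi/b$.

Conditioning on what happens up to the next arrival gives
$$
\Phi_n=\sum_{j=0}^n\frac{\P(K>j)}{n+1}\,v^j+u\sum_{k=0}^n\P(K=k)\,\frac{n+1-k}{n+1}\,v^k\,\Phi_{n+1-k}.
$$
Equation~\eqref{eqode} follows by multiplying by $(n+1)x^n$ and summing over $n$.
\end{proof}

In particular, $\alpha$ and $\delta$ have finite moments of all orders.

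A Poisson process of geometric batches is the renewal process defined by
\begin{equation}\label{geom}
\P(T>t)=qe^{-\lambda t},\qquad t\ge0,
\end{equation}
where $0<\lambda<q\le1$. The case $q=1$ is that of single Poisson arrivals. The next lemma extends the identity of~\cite{GQ} to this family by reversing busy periods. The same argument is used by Martin~\cite{Mar} for batch queues in discrete time.

\begin{lemma}\label{batch}
If $T$ satisfies~\eqref{geom}, then $\alpha\eqd\delta$.
\end{lemma}

\begin{proof}
With $z=1/(1+\lambda)$, we have $\P(K\ge k)=qz^k$ for $k\ge1$. Consider a busy period path $\omega$ with $L$ customers and $\ell$ occurrences of $\U\D$. After each arrival but the last, $K$ must equal the number of letters $\D$ which immediately follow. After the last one, $K$ must be at least this number. The probability of $\omega$ is thus
$$
(1-qz)^{L-\ell}\,q^\ell\,(1-z)^{\ell-1}z^L.
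$$
For the busy period of the tagged customer, this probability is multiplied by a factor proportional to $L$. The paths $\omega$ and $\widetilde\omega$ have the same $L$ and $\ell$, and we conclude by~\eqref{reversal}.
\end{proof}

\subsection{Comparison of moments}

We shall compare an arbitrary input with one of the form~\eqref{geom} by expanding~\eqref{eqode} at its singular point. Let $V$ be uniform on $(0,1)$ and define
$$
Y=\frac{1-V^c}{c},\qquad\gamma_m=\E\big((1+pY)^m\big)-2\,\E(Y^m).
$$

\begin{lemma}\label{gamma}
We have $\gamma_1=0$, $\gamma_2=1/(1+2c)$ and $\gamma_m>0$ for all $m\ge2$.
\end{lemma}

\begin{proof}
The first two values follow from $\E(Y)=1/(1+c)$ and $\E(Y^2)=2/((1+c)(1+2c))$. Since $\P(Y>t)=(1-ct)^{1/c}$ on $[0,1/c]$, we have for $1\le t\le1/c$
$$
\P(1+pY>t)=\Big(\frac{1-ct}{1-c}\Big)^{1/c}=\P(Y>t\mid Y>1).
$$
Hence
$$
\frac{\E(Y^m)}{\E((1+pY)^m)}=\P(Y>1)\left(1+\frac{\E(Y^m\ind{Y\le1})}{\E(Y^m\ind{Y>1})}\right).
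$$
This ratio is strictly decreasing in $m$ and equals $1/2$ for $m=1$.
\end{proof}

In the ring $\R[[y,w]]$ of formal power series, $O_d$ denotes any series whose monomials have total degree at least $d$.

\begin{lemma}\label{formal}
Let $P=cy-\beta w+O_2$ with $\beta\in\R$. For every series $g$, the equation $P\,\partial_yf+f=g$ has a unique solution $f\in\R[[y,w]]$. Each coefficient of $f$ is a polynomial in finitely many coefficients of $P$ and $g$ and numbers $1/(1+jc)$, $j\in\N$. If $g=g_d+O_{d+1}$ with $g_d$ homogeneous of degree $d$, then
$$
f(0,w)=\E\big(g_d(\beta Y,1)\big)\,w^d+O(w^{d+1}).
$$
\end{lemma}

\begin{proof}
On homogeneous polynomials of degree $d$, the operator $\mathcal L=(cy-\beta w)\partial_y+1$ is triangular in the basis $(y^jw^{d-j})$, with diagonal entries $1+jc$. The rest of $P\,\partial_y$ raises the degree. The equation is thus solved uniquely degree by degree, which proves the first two assertions.

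If $g=g_d+O_{d+1}$, then $f=\mathcal L^{-1}g_d+O_{d+1}$. By linearity, we may assume that $g_d=(cy-\beta w)^jw^{d-j}$, which is an eigenvector of $\mathcal L$ with eigenvalue $1+jc$. In this case,
$$
(\mathcal L^{-1}g_d)(0,1)=\frac{(-\beta)^j}{1+jc}=\E\big((-\beta V^c)^j\big)=\E\big(g_d(\beta Y,1)\big),
$$
as required.
\end{proof}

We can now state the main result of this section. Its hypothesis on $R$ is automatically satisfied for $m=2$.

\begin{proposition}\label{hierarchy}
In the stable $GI/M/1$-PS queue, let $m\ge2$ and assume that $\E(R^j)=j!\,\E(R)^j$ for all $j<m$. Then $\E(\alpha^j)=\E(\delta^j)$ for all $j\le m$, and
\begin{equation}\label{gap}
\E(\alpha^{m+1})-\E(\delta^{m+1})=\frac{(m+1)\,\sigma^m\,\gamma_m}{(1+c)(1-\sigma)}\Big(\E(R^m)-m!\,\E(R)^m\Big).
\end{equation}
Consequently, for $k\ge2$, the first $k$ moments of $\alpha$ and $\delta$ agree if and only if $\E(R^j)=j!\,\E(R)^j$ for all $j<k$.
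\end{proposition}

\begin{proof}
Set $x=\sigma+y$ and $v=1+w$. We regard $F=\Phi(x;v,1)$ and $H=\Phi(x;1,v)$ as series in $(y,w)$. By Lemma~\ref{ode},
\begin{align}
\big(x-v\,a(x)\big)F'+F&=\frac{1-a(x)}{(1-x)^2},\label{eqF}\\
\big(x-a(vx)\big)H'+H&=\frac{1-a(vx)}{(1-x)(1-vx)}.\label{eqH}
\end{align}
Lemma~\ref{formal} applies to these equations with $\beta=\sigma$ and $\beta=p\sigma$, respectively.

We first construct a reference solution. If $R$ is replaced in~\eqref{defR} by an exponential variable with the same mean, then $a$ is replaced by
$$
a_*(x)=1-\frac{q(1-x)}{1+\lambda-x},\qquad q=\frac{1-\sigma}{c},\quad\lambda=pq.
$$
We have $a_*(\sigma)=\sigma$ and $a_*'(\sigma)=p$. Let $F_*$ and $H_*$ be the formal solutions of~\eqref{eqF} and~\eqref{eqH} with $a_*$ in place of $a$. We claim that
\begin{equation}\label{reference}
F_*=H_*\quad\text{at }y=0.
\end{equation}
If $c>1-\sigma$, then $a_*$ corresponds to an input of the form~\eqref{geom}, and the claim follows from Lemma~\ref{batch} and Equation~\eqref{stationary}. In general, $q$ may exceed $1$, in which case $a_*$ corresponds to no queue. However, by Lemma~\ref{formal}, each coefficient of $F_*-H_*$ is a rational function of $(\sigma,c)$ whose denominator is a product of factors $1-\sigma$ and $1+jc$. The coefficient of $y^0w^k$ vanishes on the open set $\{1-\sigma<c<1,\ \sigma<1\}$, and hence on $(0,1)^2$. This proves~\eqref{reference}.

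We next need the first order terms of $F_*$ and $H_*$. At $w=0$, both are equal to $1/(1-x)$. Their coefficients of $w$, denoted by $F_1$ and $H_1$, satisfy
$$
(x-a_*)F_1'+F_1=\frac{a_*}{(1-x)^2},\qquad(x-a_*)H_1'+H_1=\frac{x(1-a_*)}{(1-x)^3}.
$$
Differentiating at $x=\sigma$ gives
$$
(1+c)F_1'(\sigma)=\frac{p(1-\sigma)+2\sigma}{(1-\sigma)^3},\qquad(1+c)H_1'(\sigma)=\frac{1+(1+c)\sigma}{(1-\sigma)^3}.
$$
With $C=(1+c)^{-1}(1-\sigma)^{-3}$, these relations read
\begin{equation}\label{constants}
F_1'(\sigma)+\frac1{(1-\sigma)^2}=2C,\qquad H_1'(\sigma)-\frac{\sigma}{(1-\sigma)^3}=C.
\end{equation}

We now compare the two solutions. By~\eqref{defR} and the hypothesis, $\Delta=a-a_*$ satisfies
$$
\Delta(x)=\varepsilon y^m+O(y^{m+1}),\qquad\varepsilon=-\frac{1-\sigma}{m!}\Big(\E(R^m)-m!\,\E(R)^m\Big).
$$
The differences $F-F_*$ and $H-H_*$ satisfy~\eqref{eqF} and~\eqref{eqH} with the right-hand sides respectively replaced by
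\begin{align*}
\Delta(x)\Big(vF_*'-\frac1{(1-x)^2}\Big)&=2C\varepsilon\,w\,y^m+O_{m+2},\\
\Delta(vx)\Big(H_*'-\frac1{(1-x)(1-vx)}\Big)&=C\varepsilon\,w\,(y+\sigma w)^m+O_{m+2},
\end{align*}
where we have used~\eqref{constants}. By Lemma~\ref{formal}, we have at $y=0$
\begin{align*}
F-F_*&=2C\varepsilon\sigma^m\,\E(Y^m)\,w^{m+1}+O(w^{m+2}),\\
H-H_*&=C\varepsilon\sigma^m\,\E\big((1+pY)^m\big)\,w^{m+1}+O(w^{m+2}).
\end{align*}
Equations~\eqref{stationary} and~\eqref{reference} then yield
$$
\E\big((1+w)^\alpha\big)-\E\big((1+w)^\delta\big)=-(1-\sigma)\,C\varepsilon\sigma^m\gamma_m\,w^{m+1}+O(w^{m+2}).
$$
The factorial moments, and hence the moments, agree up to order $m$. The coefficient of $w^{m+1}$ is therefore $(\E(\alpha^{m+1})-\E(\delta^{m+1}))/(m+1)!$, which gives~\eqref{gap}. The last assertion follows by induction, since $\gamma_m>0$ by Lemma~\ref{gamma}.
\end{proof}

\begin{corollary}\label{character}
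In the stable $GI/M/1$-PS queue, $\alpha\eqd\delta$ if and only if $T$ satisfies~\eqref{geom}. In particular, when $\P(T=0)=0$, we have $\alpha\eqd\delta$ if and only if arrivals are Poisson.
\end{corollary}

\begin{proof}
If $\alpha\eqd\delta$, then $R$ has all the moments of an exponential variable and is therefore exponential. By the definition of $R$ and right continuity, $\P(T>t)$ is of the form~\eqref{geom}. The converse is Lemma~\ref{batch}.
\end{proof}

No fixed number of moments is sufficient for this characterization, but the third moment is enough when the failure rate of $T$ is monotone.

\begin{corollary}\label{shape}
The following statements hold for the stable $GI/M/1$-PS queue.
\begin{enumerate}
\item For every $k\ge2$, there is an interarrival time with a density such that the moments of $\alpha$ and $\delta$ agree up to order $k$ but not at order $k+1$.
\item Assume that $T$ is not of the form~\eqref{geom}. If $\P(T>t)$ is log-concave on $[0,\infty)$, then $\E(\alpha^3)<\E(\delta^3)$. If it is log-convex, then $\E(\alpha^3)>\E(\delta^3)$.
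\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\sigma\in(0,1)$ and let $\psi$ be the $k$-th derivative of a smooth probability density supported by $[1,2]$. For small $\eta>0$,
$$
\P(T>t)=e^{-\sigma t}+\eta\,e^{(1-\sigma)t}\psi(t)
$$
is a smooth survival function. The function $e^{-(1-\sigma)t}\P(T>t)=e^{-t}+\eta\psi(t)$ has integral $1$. Hence $a(\sigma)=\sigma$ and $\E(T)>1$, and this function is the density of $R$. We have $\E(R^j)=j!$ for $j<k$ but not for $j=k$, and (1) follows from Proposition~\ref{hierarchy}.

For (2), let $r$ be the density of $R$ and $r_*$ the exponential density with the same mean. In the log-concave case, the set $\{r>r_*\}$ is an interval with end points $t_1<t_2$. We have $t_2<\infty$, since otherwise $\int(t-t_1)(r-r_*)\,dt$ could not vanish. Then
$$
\E(R^2)-2\E(R)^2=\int_0^\infty(t-t_1)(t-t_2)\big(r(t)-r_*(t)\big)\,dt<0,
$$
and we apply~\eqref{gap} with $m=2$. In the log-convex case, the roles of $r$ and $r_*$ are exchanged.
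\end{proof}

To conclude this section, let us make the low order moments explicit. Expanding~\eqref{eqF} up to order $w^2$ gives $\E\binom\alpha2=(1-\sigma)\sigma F_1'(\sigma)$. Together with~\eqref{gap}, this yields
\begin{gather*}
\var(\alpha)=\var(\delta)=\frac{2+p}{2-p}\,\frac{\sigma}{(1-\sigma)^2},\\
\E(\alpha^3)-\E(\delta^3)=\frac{3\sigma^2\big(\E(R^2)-2\E(R)^2\big)}{(1-\sigma)(1+c)(1+2c)}.
\end{gather*}
For instance, if $T$ is Erlang with two phases and mean $8/3$, then $\sigma=1/4$, $p=1/3$, $\E(R)=8/9$ and $\E(R^2)=40/27$. Both $\alpha$ and $\delta$ have mean $1/3$ and variance $28/45$, while $\E(\delta^3)-\E(\alpha^3)=2/315$.

\section{General service times}\label{service}

Service times are now i.i.d.\ copies of a random variable $S$ with values in $(0,\infty)$, and we set $\overline G(y)=\P(S>y)$. In case of ties, departures precede arrivals, and simultaneous departures take place in the order of arrival. For a finite input, Equation~\eqref{balance} and $N\eqd\nu$ still give $\E(\alpha)=\E(\delta)$.

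We shall use the following case of the theorem of Lau and Rao~\cite{LR}. Let $\mu$ be a $\sigma$-finite, absolutely continuous measure on $[0,\infty)$. If a locally integrable function $f\ge0$ satisfies $f(y)=\int f(y+s)\,\mu(ds)$ for almost all $y\ge0$, then $f(y)=Ae^{-\lambda y}$ almost everywhere, for some constants $A$ and $\lambda$.

\begin{proposition}\label{converse}
We have $\var(\alpha)=\var(\delta)$ for every finite input if and only if $S$ is exponential or almost surely constant. Inputs with three customers are enough to force this conclusion.
\end{proposition}

\begin{proof}
The exponential case is Proposition~\ref{moments}. If $S$ is constant, customers leave in their order of arrival, so that $\delta=N\eqd\nu=\alpha$.

Conversely, assume that $S$ is not constant and that the variances agree for all inputs with three customers. Let customers $1,2,3$ arrive at times $0$, $x$ and $x+t$, where $x,t>0$, with service times $S_1,S_2,S_3$. If the path is not $\U\U\D\U\D\D$, each busy period has the form $\U^k\D^k$, and the sum of $\delta^2-\alpha^2$ over the customers vanishes. For the path $\U\U\D\U\D\D$, this sum equals $0$, $2$, $-2$ and $0$ for the departure orders $123$, $132$, $213$ and $231$, respectively.

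The second and third cases must therefore have the same probability. With $Z=S_1-x$, this condition reads
$$
\P\big(0<Z\le t/2,\ S_2-S_3>t-Z\big)=\P\big(S_2\le t/2,\ 0<Z+S_2-t\le S_3\big).
$$
Integrating over $x\in(y,\infty)$ for $y\ge0$, we obtain
\begin{equation}\label{three}
\int_0^{t/2}\overline G(y+z)\,\P(S_2-S_3>t-z)\,dz=\E\big(\ind{S_2\le t/2}\,J(y+t-S_2)\big),
\end{equation}
where
$$
J(y)=\E\big(\min(S_3,(S_1-y)^+)\big)=\int_0^\infty\overline G(s)\,\overline G(y+s)\,ds.
$$

When $t$ tends to $0$, the left-hand side of~\eqref{three} divided by $t/2$ tends to $\overline G(y)\P(S_2>S_3)$, and $\P(S_2>S_3)>0$. For $y=0$ and small $t$, both sides are thus positive and finite. It follows that $\P(S\le t/2)>0$ and that $J$ is finite at some point. Since $J(y)\le J(y')+|y-y'|$, the function $J$ is finite and Lipschitz, and clearly $J(0)>0$.

The right-hand side of~\eqref{three} is therefore $\P(S\le t/2)(J(y)+O(t))$. We divide Equation~\eqref{three} by the same equation for $y=0$ and let $t$ tend to $0$. This gives
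$$
\overline G(y)=\frac{J(y)}{J(0)}=\int_0^\infty\overline G(y+s)\,\frac{\overline G(s)}{J(0)}\,ds.
$$
By the Lau--Rao theorem, right continuity and $\overline G(0)=1$, the variable $S$ is exponential.
\end{proof}

\section{Conclusion}\label{conclusion}

We have shown that the identity $\alpha\eqd\delta$ of the $M/M/1$-PS queue has two distinct sources. The equality of the first two moments comes from the uniform choice of the departing customer and holds for each queue length path. The equality of the higher moments is a property of the input. For the stable $GI/M/1$-PS queue, each further moment imposes exactly one condition on the interarrival time, and together these conditions single out Poisson arrivals of geometric batches.

Two questions are not settled here. We do not know whether $\alpha\eqd\delta$ can hold in an $M^{[X]}/M/1$-PS queue with non-geometric batches, whose input is not a renewal process. Nor do we know whether Proposition~\ref{converse} remains true when the variances are only required to agree for stationary renewal inputs.

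\end{document}
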